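\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Div}{div}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\title{Two-layer neural networks for the Poisson equation:\\ a short proof that limits of the gradient curve are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Dus and Ehrlacher~\cite{DE} on two-layer neural networks of infinite width trained on the Poisson--Neumann energy. If the support of the initial measure contains all neurons with zero outer weights, then a limit of the gradient curve can only be a global minimizer. Following Chizat and Bach~\cite{CB}, we consider a regular superlevel set of the limiting potential. A sign argument shows that after a finite time no neuron leaves this set, and the intermediate value theorem shows that the set carries mass. The proof uses no algebraic topology, no estimate on the displacement of the inner weights and no full-support assumption. It only requires weak convergence of the represented functions.
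\end{abstract}

\section{Introduction}

\subsection{Literature review}

Two-layer neural networks approximate Barron functions at a rate independent of the dimension~\cite{Barron}, and the Poisson--Neumann problem on the cube has a Barron solution whenever its source is Barron~\cite{LLW}. Whether training finds this solution is a separate matter, because the energy is not convex in the parameters. Dus and Ehrlacher~\cite{DE} studied the question at infinite width, where training becomes a gradient curve of probability measures. Their main theorem~\cite[Theorem 7]{DE} says that, for a suitably spread initial measure, a limit of this curve is a global minimizer. They later treated Schr\"odinger eigenvalue problems in a similar framework~\cite{DE2}.

The general strategy is due to Chizat and Bach~\cite{CB}; a related argument appears in Rotskoff and Vanden-Eijnden~\cite{RVE}. A neuron with outer weight $a$ and inner weights $\omega$ moves according to
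$$
\dot a=g_t(\omega),\qquad \dot\omega=a\nabla g_t(\omega),
$$
where the potential $g_t$ is the correlation of the neuron with the current error. If the limit is not optimal, then $g_t$ tends to a nonzero function $g$, say positive somewhere. One chooses a regular value $\eta>0$ and sets $V=\{g>\eta\}$. At late times, a neuron with $\omega\in V$ and $a>0$ remains in $V$ while $a$ grows without bound. A positive mass of such neurons gives a contradiction. Finding this mass raises two questions.

\begin{itemize}
\item Does $V$ carry mass at late times?

This is proved with the topological degree in~\cite{CB} and with the homology of a punctured cylinder in~\cite{DE}. Chizat and Bach point out in~\cite[Appendix C.3]{CB} that the matter is easier when the flow is a homeomorphism. Lemma~\ref{lem:mass} below carries out their remark.

\item Does some of this mass have $a>0$?

In~\cite{CB}, an additional perturbation lemma follows a neuron of the wrong sign, placed at an extremum of $g$, and shows that its sign changes before it can get out of $V$. Ding, Chen, Li and Wright~\cite{DCLW} use stopping times and displacement estimates for the same purpose. Petit, Poon and Peyr\'e~\cite{PPP}, who also correct the escape argument of~\cite{CB} for unbounded inner weights, avoid both questions by assuming that the initial measure has full support (see their Theorem 2 and Remark 3). This excludes the compactly supported measures of~\cite{DE}. In the arXiv version of~\cite{DE}, Proposition 7 is proved for a set on which $a\geq0$, whereas Lemma 13 provides mass without information on $a$, so the question arises there too.
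\end{itemize}

Our contribution is to observe that the second question is settled by waiting. The sign computation of~\cite{CB} shows that a neuron can enter $V$ only with $a\geq0$, can leave only with $a\leq0$, and gains outer weight at a definite rate in between. Hence those which enter never leave, and those which were there from the start have only a bounded time in which to do so. The mass of $V$ is therefore eventually nondecreasing, and there is no need to select a neuron near an extremum or to control how far it moves.

Section~\ref{sec:prelim} sets up the problem and states the results. Section~\ref{sec:curve} proves them, the core of the argument being Proposition~\ref{prop:trap} and Lemma~\ref{lem:mass}. No result of the works above is used.

\medskip
\noindent\underline{\textbf{Notation}}: $|\cdot|$ is the Euclidean norm, $S^{d-1}$ is the unit sphere of $\R^d$, and $\chi\#\mu$ is the image of a measure $\mu$ under a map $\chi$. Numbered statements of~\cite{DE} refer to its 2023 arXiv version.

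\section{Preliminaries}\label{sec:prelim}

We recall the framework of~\cite{DE}.

\subsection{Problem setting}

Let $\Omega=[0,1]^d$ with $d\geq1$, and let $f\in L^2(\Omega)$ have zero mean. By the Poincar\'e--Wirtinger inequality, the scalar product
$$
\langle u,v\rangle:=\int_\Omega\nabla u\cdot\nabla v\,dx+\int_\Omega u\,dx\int_\Omega v\,dx
$$
defines a norm $\|\cdot\|$ on $H^1(\Omega)$ equivalent to the usual one. Let $u^\star$ be the weak solution with zero mean of
$$
-\Delta u^\star=f\ \text{ in }\Omega,\qquad \partial_nu^\star=0\ \text{ on }\partial\Omega .
$$
It satisfies $\langle u^\star,v\rangle=\int_\Omega fv\,dx$ for all $v\in H^1(\Omega)$, so the energy takes the form
\begin{equation}\label{eq:energy}
\E(u):=\frac12\|u\|^2-\int_\Omega fu\,dx=\frac12\|u^\star-u\|^2-\frac12\|u^\star\|^2 .
\end{equation}

\subsection{Activation function}

Fix $\tau>0$. Let $\rho$ be the smooth even probability density which is proportional to $\exp(-\frac12\tan^2(\frac\pi2y))$ on $(-1,1)$ and zero elsewhere. Let $\sigma_\tau$ be the convolution of $\max(\cdot,0)$ with $\tau\rho(\tau\,\cdot)$. The activation is the regularized hat
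$$
\sigma_{H,\tau}(y):=\sigma_\tau(y+1)-\sigma_\tau(2y)+\sigma_\tau(y-1).
$$
The function $\sigma_\tau$ vanishes exactly on $(-\infty,-1/\tau]$ and is the identity on $[1/\tau,\infty)$. Thus $\sigma_{H,\tau}$ is $C^\infty$, vanishes for $|y|\geq1+1/\tau$, and is nonzero at $-1/\tau$. Nothing else about it will be needed.

\subsection{Infinite width two-layer neural networks}

Set
$$
M:=S^{d-1}\times\R,\qquad B:=S^{d-1}\times[-\sqrt d-2,\sqrt d+2],\qquad \Theta:=\R^2\times B .
$$
For $\omega=(w,b)$, let $h_\omega(x):=\sigma_{H,\tau}(w\cdot x+b)$. The map $\omega\mapsto h_\omega$ is $C^\infty$ from $\R^{d+1}$ to $H^1(\Omega)$. Its restriction to $M$ has compact support, since $|w\cdot x|\leq\sqrt d$ there. This support is contained in $B$ when $\tau\geq1$. For functions of $\omega$, we write $\nabla=((I-ww^T)\partial_w,\partial_b)$ for the gradient on $M$ and $\Delta$ for the Laplacian on $M$.

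Let $\Prob_2(\Theta)$ be the space of probability measures on $\Theta$ with finite second moment, with the Wasserstein distance $W_2$. The function represented by $\mu\in\Prob_2(\Theta)$ and its energy are
$$
P_\tau\mu:=\int_\Theta(c+a\,h_\omega)\,d\mu(c,a,\omega),\qquad \E_\tau(\mu):=\E(P_\tau\mu).
$$

\subsection{Main results}

\subsubsection{Well-posedness}

Given a curve of measures $(\mu_t)_{t\geq0}$, we put
\begin{equation}\label{eq:pot}
u_t:=P_\tau\mu_t,\qquad r_t:=\langle u^\star-u_t,1\rangle,\qquad g_t(\omega):=\langle u^\star-u_t,h_\omega\rangle .
\end{equation}
The first variation of $\E_\tau$ at $\mu_t$ is $(c,a,\omega)\mapsto-c\,r_t-a\,g_t(\omega)$. Steepest descent for this function reads
\begin{equation}\label{eq:ode}
\dot c=r_t,\qquad \dot a=g_t(\omega),\qquad \dot\omega=a\nabla g_t(\omega).
\end{equation}

\begin{definition}\label{def:curve}
Let $\mu_0\in\Prob_2(\Theta)$ have compact support. A gradient curve starting from $\mu_0$ is a curve $\mu_t=\chi_t\#\mu_0$, where $\chi:\R_+\times\Theta\to\Theta$ is continuous, $\chi_0$ is the identity, and $t\mapsto\chi_t(\theta)$ solves~\eqref{eq:pot}--\eqref{eq:ode} for every $\theta\in\Theta$.
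\end{definition}

These are the curves of~\cite[Theorem 5]{DE}, to which the convergence theorem of that paper applies. The next statement is included for completeness and plays no role in the proof of convergence.

\begin{theorem}\label{thm:wp}
If $\tau\geq1$, exactly one gradient curve starts from each compactly supported $\mu_0\in\Prob_2(\Theta)$.
\end{theorem}

\subsubsection{Convergence}

The assumption on the initial measure is the one made in~\cite{DE}.

\begin{hypothesis}\label{hyp}
The set $\{0\}\times\{0\}\times B$ is contained in $\Supp\mu_0$.
\end{hypothesis}

\begin{theorem}\label{thm:main}
Let $\tau>0$ and let $(\mu_t)_{t\geq0}$ be a gradient curve such that $\mu_0$ satisfies Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] If $P_\tau\mu_t$ converges weakly in $H^1(\Omega)$ to $u_\infty$ as $t\to\infty$, then $\E(u_\infty)\leq\E_\tau(\nu)$ for all $\nu\in\Prob_2(\Theta)$. When $\tau\geq1$, moreover, $u_\infty=u^\star$.
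\item[(ii)] If $\mu_t$ converges to $\mu^\star$ in $(\Prob_2(\Theta),W_2)$, then $\mu^\star$ minimizes $\E_\tau$ on $\Prob_2(\Theta)$. When $\tau\geq1$, moreover, $P_\tau\mu^\star=u^\star$.
\end{itemize}
\end{theorem}

\begin{remark}
The first assertion of (ii) is~\cite[Theorem 7]{DE}. As in Section 3.3 of that paper, optimality refers to the energy without support constraint. It implies optimality under any such constraint that $\mu^\star$ satisfies.

The proof in~\cite{DE} takes $\tau>1$ (see Lemma 12 there). For $\tau<1$ the velocity need not be tangent to $\partial\Theta$, and we do not claim that a gradient curve exists. Theorem~\ref{thm:main} still holds whenever one does. Appendix~\ref{app} serves only to cover this case.
\end{remark}

\section{Gradient curve}\label{sec:curve}

\subsection{Well-posedness}

We begin with the energy identity and its consequences.

\begin{lemma}\label{lem:basic}
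Every gradient curve has the following properties.
\begin{itemize}
\item[(i)] There is $C>0$ such that $|r_t|,|g_t|,|\nabla g_t|,|\Delta g_t|\leq C$ on $M$ for all $t\geq0$, and
\begin{equation}\label{eq:diss}
\int_0^\infty\Big(r_t^2+\int_\Theta g_t(\omega)^2\,d\mu_t\Big)dt<\infty .
\end{equation}
\item[(ii)] Through any point of $\R^2\times M$, at any given time, passes a unique solution of~\eqref{eq:ode}. It is defined on all of $\R_+$ and depends smoothly on that point.
\item[(iii)] A solution of~\eqref{eq:ode} which lies in $\Theta$ at some time lies in $\Theta$ at time $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\chi$ is continuous and $\Supp\mu_0$ is compact, $t\mapsto u_t$ is continuous in $H^1(\Omega)$. The field in~\eqref{eq:ode} and all its derivatives in $(c,a,\omega)$ are therefore jointly continuous. Differentiating under the integral which defines $u_t$, we get
\begin{equation}\label{eq:identity}
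\frac{d}{dt}\,\frac12\|u^\star-u_t\|^2=-\int_\Theta\big(r_t^2+g_t(\omega)^2+a^2|\nabla g_t(\omega)|^2\big)\,d\mu_t .
\end{equation}
This gives~\eqref{eq:diss} and $\|u^\star-u_t\|\leq\|u^\star-u_0\|$, hence (i). The bounds $|\dot c|,|\dot a|\leq C$ and $|\dot\omega|\leq C|a|$ exclude blow-up in either time direction, so (ii) follows from the Cauchy--Lipschitz theorem. If $\tau\geq1$, then $\nabla g_t=0$ wherever $|b|\geq\sqrt d+2$. By uniqueness, $\omega$ is constant along any solution which meets that region, and (iii) follows. For $\tau<1$, (iii) is proved in Appendix~\ref{app}.
\end{proof}

The construction of the curve is the usual fixed point on characteristics, also used in~\cite{PPP,DE2}.

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Formulas~\eqref{eq:pot}--\eqref{eq:ode} make sense for all $w\in\R^d$. With $\mu_t=X_t\#\mu_0$, they define an autonomous differential equation for $X_t$ in the Banach space $C(\Supp\mu_0;\R^{d+3})$. Its right-hand side is Lipschitz on bounded sets because $\omega\mapsto h_\omega$ is smooth. There is thus a unique maximal solution starting from the identity, and it is global unless it becomes unbounded in finite time.

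The constraint $|w|=1$ is preserved, since $\frac{d}{dt}(1-|w|^2)=-2a\,(w\cdot\partial_wg_t)(1-|w|^2)$. So is $|b|\leq\sqrt d+2$, since $\dot b=0$ wherever $|b|\geq\sqrt d+2$. Identity~\eqref{eq:identity} holds on the interval of existence and bounds $\dot c$ and $\dot a$ uniformly. The solution is therefore global. For the resulting $r_t$ and $g_t$, the flow $\chi$ of~\eqref{eq:ode} is global and preserves $\Theta$ for the same reasons, and it extends $X$. Conversely, any $\chi$ as in Definition~\ref{def:curve} restricts on $\Supp\mu_0$ to a solution of the same Banach space equation, which gives uniqueness.
\end{proof}

\subsection{Convergence towards the optimum}

\subsubsection{Characterization of optima}

Let $\mathcal H$ be the closed subspace of $H^1(\Omega)$ spanned by the constant $1$ and the functions $h_\omega$, $\omega\in B$. It contains $P_\tau\nu$ for every $\nu\in\Prob_2(\Theta)$.

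\begin{lemma}\label{lem:opt}
If $u\in\mathcal H$ and $u^\star-u$ is orthogonal to $\mathcal H$, then $\E(u)\leq\E_\tau(\nu)$ for all $\nu\in\Prob_2(\Theta)$. If in addition $\tau\geq1$, then $u=u^\star$.
\end{lemma}

\begin{proof}
By~\eqref{eq:energy} and Pythagoras' theorem, $\E_\tau(\nu)-\E(u)=\frac12\|P_\tau\nu-u\|^2\geq0$.

The second assertion follows from the classical Fourier argument for universal approximation (compare~\cite{Hornik}). If $\tau\geq1$, then $u^\star-u$ is orthogonal to $h_\omega$ for every $\omega\in M$. It is hence orthogonal to the real and imaginary parts of
$$
\int_\R h_{(w,b)}(x)\,e^{-i\lambda b}\,db=\widehat{\sigma_{H,\tau}}(\lambda)\,e^{i\lambda w\cdot x},\qquad w\in S^{d-1},\ \lambda\in\R .
$$
The Fourier transform $\widehat{\sigma_{H,\tau}}$ is entire and not identically zero, so its zeros are isolated. By continuity, $u^\star-u$ is orthogonal to $\cos(\xi\cdot x)$ for every $\xi\in\R^d$. It is then orthogonal to the Neumann eigenfunctions $\prod_j\cos(\pi k_jx_j)$, $k\in\mathbb N^d$, which span a dense subspace of $H^1(\Omega)$.
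\end{proof}

\subsubsection{Trapping in a superlevel set}

Recall that $\eta$ is a regular value of a function $g$ if $\nabla g$ does not vanish on $\{g=\eta\}$.

\begin{proposition}\label{prop:trap}
Suppose that, along a gradient curve, $g_t\to g$ and $\nabla g_t\to\nabla g$ uniformly on $M$, where $g$ is $C^1$ with compact support. Let $\eta>0$ be a regular value of $g$ and $V:=\{g>\eta\}$. Then there is $t_0$ such that
$$
\mu_t(\R^2\times V)\geq\mu_{t_0}(\R^2\times V)\qquad\text{for all }t\geq t_0 .
$$
The same holds for $V:=\{g<-\eta\}$ if $-\eta<0$ is a regular value.
\end{proposition}

\begin{proof}
The equations for $(a,\omega)$ are unchanged when $(a,g_t)$ is replaced by $(-a,-g_t)$, so we only treat the first case. As the level set $\{g=\eta\}$ is compact, there is $T$ such that, for $t\geq T$,
$$
g_t\geq\eta/2\ \text{ on }V,\qquad \nabla g\cdot\nabla g_t>0\ \text{ on }\{g=\eta\}.
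$$
Along a solution of~\eqref{eq:ode} we have $\frac{d}{dt}g(\omega)=a\,\nabla g(\omega)\cdot\nabla g_t(\omega)$. Three rules follow for $t\geq T$:
\begin{itemize}
\item \emph{Inside:} if $\omega(t)\in V$, then $\dot a(t)\geq\eta/2$.
\item \emph{Entry:} if $g(\omega(t))=\eta$ and $\omega\in V$ just after $t$, then $a(t)\geq0$.
\item \emph{Exit:} if $g(\omega(t))=\eta$ and $\omega\in V$ just before $t$, then $a(t)\leq0$.
\end{itemize}

Let $R>0$ bound $|a|$ on the compact set $\chi_T(\Supp\mu_0)$, and set $t_0:=T+2R/\eta$. Consider a solution starting in $\Supp\mu_0$ with $\omega(t_0)\in V$. It suffices to show that $\omega(t)\in V$ for all $t\geq t_0$.

Otherwise there is a first exit time $t_1>t_0$, and $a(t_1)\leq0$. Let $s$ be the smallest time in $[T,t_0]$ such that $\omega\in V$ on $(s,t_1)$. If $s>T$, then $s$ is an entry time, so $a(t_1)>a(s)\geq0$. If $s=T$, then $a(t_1)\geq-R+\frac\eta2(t_1-T)>0$. Both cases contradict $a(t_1)\leq0$.
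\end{proof}

\subsubsection{Convergence}

Hypothesis~\ref{hyp} enters only through the next lemma.

\begin{lemma}\label{lem:mass}
Under Hypothesis~\ref{hyp}, $\mu_t(\R^2\times V)>0$ for every $t\geq0$ and every open set $V\subset M$ which meets $B$.
\end{lemma}

\begin{proof}
Fix $t$ and $\bar\omega\in V\cap B$. The last two equations of~\eqref{eq:ode} do not involve $c$. For $\alpha\in\R$, let $(a_\alpha,\omega_\alpha)$ be their solution which equals $(\alpha,\bar\omega)$ at time $t$. By Lemma~\ref{lem:basic}, $\omega_\alpha(0)\in B$, the map $\alpha\mapsto a_\alpha(0)$ is continuous, and $|a_\alpha(0)-\alpha|\leq Ct$. The intermediate value theorem gives $\alpha$ with $a_\alpha(0)=0$. The open subset $\chi_t^{-1}(\R^2\times V)$ of $\Theta$ then contains the point $(0,0,\omega_\alpha(0))$ of $\Supp\mu_0$, so it has positive $\mu_0$-measure.
\end{proof}

We also use the Morse--Sard theorem~\cite{Sard}: for a real $C^\infty$ function on a finite-dimensional smooth manifold, Lebesgue-almost every real number is a regular value.

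\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Set $r:=\langle u^\star-u_\infty,1\rangle$ and $g(\omega):=\langle u^\star-u_\infty,h_\omega\rangle$. Since $\mathcal H$ is weakly closed, $u_\infty\in\mathcal H$. By Lemma~\ref{lem:opt}, it is enough to show that $r=0$ and that $g=0$ on $B$. The first equality follows from $r_t\to r$ and~\eqref{eq:diss}.

The function $g$ is $C^\infty$ with compact support in $M$. As $\omega$ runs over $M$, the function $h_\omega$ and its first derivatives in $\omega$ stay in a compact subset of $H^1(\Omega)$. The linear forms $\langle u^\star-u_t,\cdot\rangle$ are uniformly bounded and converge pointwise, hence uniformly on this compact set. Thus $g_t\to g$ and $\nabla g_t\to\nabla g$ uniformly on $M$.

Suppose that $g(\bar\omega)>0$ for some $\bar\omega\in B$. Choose a regular value $\eta\in(0,g(\bar\omega))$ and let $V=\{g>\eta\}$. For all large $t$ we have $g_t^2\geq\eta^2/4$ on $V$, so Proposition~\ref{prop:trap} and Lemma~\ref{lem:mass} give
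$$
\int_\Theta g_t(\omega)^2\,d\mu_t\;\geq\;\frac{\eta^2}{4}\,\mu_t(\R^2\times V)\;\geq\;\frac{\eta^2}{4}\,\mu_{t_0}(\R^2\times V)\;>\;0 .
$$
This contradicts~\eqref{eq:diss}. If $g(\bar\omega)<0$, the same inequalities hold with a regular value $-\eta\in(g(\bar\omega),0)$ and $V=\{g<-\eta\}$. Hence $g=0$ on $B$.

(ii) Convergence in $W_2$ implies convergence of the integrals of continuous functions with at most quadratic growth~\cite[Theorem 6.9]{Villani}. Applied to $(c,a,\omega)\mapsto\langle v,c+a\,h_\omega\rangle$ for each $v\in H^1(\Omega)$, this shows that $P_\tau\mu_t$ converges weakly to $P_\tau\mu^\star$. We conclude by (i).
\end{proof}

\section{Conclusion}

The optimality of the limit comes down to two facts about a regular superlevel set of the limiting potential. It carries mass at every time, and after a finite time it loses none. The energy would then decrease forever at a fixed rate, which is impossible. As in~\cite{DE}, convergence itself is assumed, although only for the represented functions; a hypothesis of this kind was used by Wojtowytsch~\cite{Woj} for ReLU networks. The argument relies on the compactness of the level sets, so it does not replace the analysis of unbounded inner weights in~\cite{PPP,DCLW}.

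\appendix
\section{The case $\tau<1$}\label{app}

We prove Lemma~\ref{lem:basic}(iii) for any $\tau>0$, using parts (i) and (ii). Let $Y_t$ be the flow on $\R\times M$ of the field $v_t(a,\omega):=(g_t(\omega),a\nabla g_t(\omega))$, and let $D:=\R\times B$. Each $Y_t$ is a diffeomorphism, and $Y_t(D)\subset D$ by Definition~\ref{def:curve}. We must show that $D_t:=D\setminus Y_t(D)$ is empty. Since $D_t$ is open in $D$, it suffices to show that it has zero volume.

For $R>0$, set
$$
\zeta_t(a):=\max\big(R-Ct-\sqrt{1+a^2},\,0\big)^2,\qquad m(t):=\int_{D_t}\zeta_t=\int_D\zeta_t-\int_{Y_t(D)}\zeta_t .
$$
The weight $\zeta_t$ is even, vanishes for $|a|\geq R$, and satisfies $\partial_t\zeta_t+g_t\,\partial_a\zeta_t\leq0$. On $\partial D$, the normal component $\pm a\,\zeta_t(a)\,\partial_bg_t$ of $\zeta_tv_t$ is odd in $a$, so $\int_D\Div(\zeta_tv_t)=0$. Combining this with the transport formula
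$$
\frac{d}{dt}\int_{Y_t(D)}\zeta_t=\int_{Y_t(D)}\big(\partial_t\zeta_t+\Div(\zeta_tv_t)\big),
$$
we obtain
$$
m'(t)=\int_{D_t}\big(\partial_t\zeta_t+g_t\,\partial_a\zeta_t+a\,\zeta_t\,\Delta g_t\big)\leq RC\,m(t).
$$
As $m\geq0$ and $m(0)=0$, Gr\"onwall's lemma gives $m\equiv0$. Since $R$ is arbitrary, $D_t$ has zero volume. \qed

\begin{thebibliography}{99}

\bibitem{DE} M.~Dus and V.~Ehrlacher. Numerical solution of Poisson partial differential equation in high dimension using two-layer neural networks. \emph{Math. Comp.}, 94(351), 2025. arXiv:2305.09408.

\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1805.09545.

\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

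\bibitem{LLW} J.~Lu, Y.~Lu and M.~Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations. In \emph{Conference on Learning Theory}, 2021.

\bibitem{DE2} M.~Dus and V.~Ehrlacher. Two-layer neural networks for Schr\"odinger eigenvalue problems. arXiv:2409.01640, version of September 2026.

\bibitem{RVE} G.~M. Rotskoff and E.~Vanden-Eijnden. Trainability and accuracy of neural networks: an interacting particle system approach. arXiv:1805.00915.

\bibitem{DCLW} Z.~Ding, S.~Chen, Q.~Li and S.~J. Wright. Global convergence of gradient descent for multi-layer ResNets with homogeneous activation functions in the mean-field regime. arXiv:2110.02926, revised version.

\bibitem{PPP} R.~Petit, C.~Poon and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

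\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

\bibitem{Sard} A.~Sard. The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.}, 48:883--890, 1942.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Woj} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\end{thebibliography}

\end{document}
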